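\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}

\newtheorem{defn}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ew}{\mathbb{E}_w}
\newcommand{\EG}{\mathbb{E}_w^{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Robust Low-Rank Linear Regression with Heavy-Tailed Features:\\
Near-Optimal Error in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models are often trained on data that an attacker can poison. For approximately low-rank features, Liu, Li, Vorobeychik and Oprea bounded the prediction loss of an exponential-time trimmed estimator by a multiple of the noise variance $\sigma^2$. Later polynomial-time methods make the loss vanish with the corruption ratio $\gamma$, but they need bounded higher moments of the features, and the number of such moments limits the exponent of $\gamma$. We show that the moment bounds may instead be placed on an unobserved vector that is merely correlated with the features. Such a vector exists, for example, whenever the marginals of the features have bounded densities, even if the features have only two moments. For every fixed $\varepsilon>0$ we obtain loss $O(\sigma^2\gamma^{2-\varepsilon})$ in polynomial time, against a lower bound of order $\sigma^2\gamma^2$. The covariance is unknown and may be arbitrarily ill-conditioned. The sample size depends on the rank and not on the number of features, and noise in the features adds one explicit term to the loss.
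\end{abstract}

\section{Introduction}

A learner that collects its training data from untrusted sources must expect that some of the data were written to mislead it. Linear regression is especially exposed, since one row with extreme features can move the least-squares fit anywhere. Reducing the dimension first does not remove the danger, because the attacker can also tilt the subspace. The defense is hardest when the honest features are heavy-tailed, as an extreme row is then no evidence of an attack.

Liu, Li, Vorobeychik and Oprea~\cite{LLVO} studied this problem for features that are close to a matrix of rank $k$, with the aim of avoiding sub-Gaussian and independence assumptions. Their attacker adds $\gamma n$ rows to $n$ clean ones. Their main theorem asserts that, with probability $1-\delta$, trimmed principal component regression has expected quadratic loss at most of order
\begin{equation}\label{eq:old}
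\sigma^2\bigl(1+(1-\gamma)^{-1/2}\bigr)^2\log(1/\delta).
\end{equation}
This bound does not tend to zero with $\gamma$, and the estimator takes exponential time. Subsequent work has improved both points, at the price of light tails. The best polynomial-time guarantee for non-Gaussian features is $O(\sigma^2\gamma^{2-2/q})$. It requires $q\ge4$ bounded moments in every direction, together with either a known covariance~\cite{PJL} or a sum-of-squares certificate of the moment bound~\cite{BP}.

In this work we separate the exponent of $\gamma$ from the tails of the features. We assume that the features can be coupled with a light-tailed vector, which we call an \emph{instrument}, so that all canonical correlations are at least $\rho$. The instrument is never observed. Our algorithm builds a substitute for it by convex programming. When the program has no good solution, its dual identifies poisoned rows. For constant $\rho$, noiseless features and every even $t\ge4$, the resulting loss is
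\[
O\bigl(t\,\sigma^2\gamma^{2-2/t}\bigr),
\]
from $(3k)^t\,\mathrm{poly}(k/\gamma)\log(1/\delta)$ examples, in time polynomial in the size of the data. The corruption ratio must be below a constant, and $t$ is chosen freely by the learner.

We make three contributions.
\begin{itemize}[itemsep=0pt]
\item \textbf{Instruments from anti-concentration:} An upper bound on the small-ball probabilities of all marginals yields a Gaussian instrument whose strength $\rho$ does not depend on the dimension (Theorem~\ref{thm:spread}). Instruments also exist for independent heavy-tailed factors, for Gaussian perturbations of arbitrary distributions, and for all distributions with certifiably bounded moments.
\item \textbf{Subspace recovery in polynomial time:} We recover the subspace under a constant corruption ratio, exactly if the features are noiseless and up to the noise level otherwise (Theorem~\ref{thm:sub}).
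\item \textbf{Near-optimal regression:} We prove the bound above, with an additional term for feature noise (Theorem~\ref{thm:main}). For $t\approx\log(1/\gamma)$, which takes quasi-polynomial time, the tolerated corruption ratio is optimal up to a logarithmic factor, and so is the dependence of the loss on $\gamma$.
\end{itemize}

\noindent{\bf Related Work: }
For Gaussian features the minimax loss due to corruption is of order $\sigma^2\gamma^2$, and regression depth attains it in exponential time~\cite{Gao}. Efficient algorithms attain it up to logarithms~\cite{DKS}, and up to constants for identity covariance and Huber contamination~\cite{DKPP}. See~\cite{ABCS} for recent work on sample size. Beyond Gaussians, algorithms for arbitrary unknown covariance rely on certifiable moment bounds~\cite{KKM,ZJS,BP}. Such certificates exist for all sub-Gaussian~\cite{DHPT} and all log-concave~\cite{Sto} distributions. For general moment bounds, the best known certificates lose a power of the dimension~\cite{HT}. As a test case, take an unknown linear image of independent Student-$t$ factors. With five degrees of freedom these results give loss $\sigma^2\gamma^{3/2}$, and with three they do not apply. We obtain $\sigma^2\gamma^{2-\varepsilon}$ in both cases. On the other hand, \cite{KKM,ZJS,BP} allow more general label noise than we do. For subspace recovery, the algorithm of Hardt and Moitra~\cite{HM} needs the fraction of clean rows to exceed the ratio of the rank to the number of features. We need no such relation.

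Several of our tools are borrowed. Instruments made by splitting the features at the median go back to Wald~\cite{Wald}, and the sine score to Andrews~\cite{And}. Juditsky and Nemirovski~\cite{JN} compute contrast matrices by convex programming to verify sparse recovery. Rohatgi and Syrgkanis~\cite{RS} treat robust regression with \emph{observed} instruments. Our down-weighting step is the standard filter~\cite{DKKLMS,SCV}, which~\cite{PJL} applies to the features before fitting a bounded score. Moment certificates come from~\cite{HL,KSS}. Maximal correlation with a Gaussian vector is a classical quantity of Fernique, whose link to entropy underlies recent work of J.~Liu and van Handel (see~\cite{vH}). Our coupling is an elementary binary version of the Knothe--Rosenblatt construction.

\section{Problem Setup and Solution Overview}\label{sec:prob}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The least singular value is $s_{\min}$. The letters $C,C_0,C_1,\dots$ denote absolute constants. As in~\cite{LLVO}, the data are produced in three stages.
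\begin{enumerate}[itemsep=0pt]
\item {\bf Ground truth:} The rows of $X_\star\in\R^{n\times m}$ are $x_i^\star=Bu_i$. Here $B\in\R^{m\times d}$ has rank $d$ with $1\le d\le k$, and the $u_i$ are independent copies of a vector $u$ with $\E uu^T=I_d$. We call the law of $x^\star=Bu$ the \emph{design}. Every distribution whose second-moment matrix $\Sigma$ has rank $d$ is of this form, with $\Sigma=BB^T$.
\item {\bf Noise:} The features are $x_i=x_i^\star+N_i$. The matrix $N$ with rows $N_i$ may depend on $X_\star$, and satisfies $\|N\|^2\le n\nu^2$ and $\|N\|_F^2\le nk\nu^2$. The labels are $y_i=\ip{x_i^\star}{\beta^\star}+e_i$. The $e_i$ are i.i.d., symmetric, independent of $(X_\star,N)$, and have variance at most $\sigma^2$.
\item {\bf Corruption:} An attacker who knows everything deletes at most $\gamma n$ examples, adds at most $\gamma n$ arbitrary ones, and shuffles the result.
\end{enumerate}
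This includes the Gaussian label noise and the purely additive attacker of~\cite{LLVO}. If the entries of $N$ are at most $\epsilon$ in absolute value, one may take $\nu=\epsilon\sqrt m$. The loss is also that of~\cite{LLVO}:
\[
\ell(\hat\beta)=\E_{x^\star}\ip{x^\star}{\hat\beta-\beta^\star}^2=|B^T(\hat\beta-\beta^\star)|^2 .
\]
Our only assumption on the design is the following.

\begin{defn}[Instrument]\label{def:inst}
Let $t\ge4$ be even and $0<\rho\le1$. A \emph{$(t,\rho)$-instrument} for the design is a random vector $g\in\R^d$, jointly distributed with $u$, such that
\begin{enumerate}[itemsep=0pt,label=\textup{(I\arabic*)}]
\item $\E gg^T\preceq I$;
\item $\frac12t^{t/2}|v|^t-\E\ip gv^t$ is a sum of squares of polynomials in $v$;
\item $s_{\min}(\E gu^T)\ge\rho$.
\end{enumerate}
\end{defn}

A standard Gaussian $g$ satisfies (I1) and (I2) for every $t$, because $\E\ip gv^t=(t-1)!!\,|v|^t$. If it also satisfies (I3), we call it a \emph{Gaussian instrument of strength $\rho$}.

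The learner is given $n,k,\gamma,\nu,t,\rho$, a target accuracy $\zeta>0$, and a crude bound $H\ge|\beta^\star|$. The bound $H$ affects only the running time, and only logarithmically. The learner does not know $\sigma$, $B$, $d$ or the law of $u$. We fix
\[
\alpha=\frac\rho{50},\qquad \lambda=\frac\nu\alpha,\qquad \Lambda=\frac{\sqrt t}\alpha,\qquad
R=\sqrt{tk}\,\gamma^{-1/t},\qquad \eta=140\Lambda\gamma^{1-1/t},\qquad \Gamma=\frac k\gamma .
\]
In Sections~\ref{sec:sub}--\ref{sec:alg} we assume that the design has a $(t,\rho)$-instrument, that $0<\delta\le1/2$, and that
\begin{equation}\label{eq:ass}
0<\sqrt t\,\gamma^{1/2-1/t}\le10^{-4}\rho,\qquad n\ge(3k)^t\,\Gamma^{C_0}\log(1/\delta),
\end{equation}
where $C_0$ is large enough. The guarantees of those sections hold for all attacks at once on a single \emph{good event} of probability at least $1-\delta$, which is defined in Appendix~\ref{app:good}.

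\subsection{Solution overview and paper organization}

Suppose that the instruments $g_i$ were visible. We could then estimate $\beta^\star$ by making a bounded odd function of the residuals orthogonal to them. By H\"older's inequality, $\gamma n$ rows would move this equation by only $O(\sqrt t\,\gamma^{1-1/t})$, whatever the tails of the features. Our plan is to manufacture vectors that can play the same role.

Section~\ref{sec:inst} shows that some condition on the design is necessary, and that instruments exist widely. Section~\ref{sec:sub} recovers the subspace and, in the same loop, computes an empirical instrument for every row. Section~\ref{sec:reg} uses these vectors to estimate $\beta^\star$ and states the main theorem. Section~\ref{sec:alg} bounds the running time. All proofs are in the appendix.

\section{Designs with Instruments}\label{sec:inst}

Low rank alone does not make robust regression possible, since all information about $\beta^\star$ may sit in a few rows. Examples of this kind appear in~\cite{KKM,BP}. The following version fixes the threshold in terms of $\rho$.

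\begin{thm}\label{thm:neg}
For every $\rho\in(0,1)$ there is a design with $m=k=1$ and a Gaussian instrument of strength $\rho$ that has the following property. Let $\gamma>\rho^2$, $N=0$ and $H>0$, and let the label noise be Gaussian. For every learner there are $\beta^\star\in\{-H,H\}$ and an attack that only adds rows such that $\ell(\hat\beta)\ge H^2$ with probability at least $1/2-o(1)$ as $n\to\infty$.
\end{thm}

In particular, \eqref{eq:old} cannot hold for every low-rank design. The proof in~\cite{LLVO} applies the law of large numbers to the clean rows that survive trimming, but the attacker influences which rows those are.

\subsection{Warmup: Explicit Instruments}

\begin{lm}\label{lm:ex}
\begin{enumerate}[itemsep=0pt,label=\textup{(\alph*)}]
\item If $u$ has independent centered coordinates, each with mean absolute value at least $a$, then there is a Gaussian instrument of strength $a/3$.
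\item If $u=u'+\rho g$, where $g$ is standard Gaussian and independent of $u'$, then $g$ is a Gaussian instrument of strength $\rho$.
\item If $K\ge1$ and $K^tt^{t/2}|v|^t-\E\ip uv^t$ is a sum of squares, then there is a $(t,1/(2K))$-instrument.
\item Let the design be $pP_1+(1-p)P_2$ with $p>0$. If $P_1$ has a $(t,\rho)$-instrument and second-moment matrix $\Sigma_1\succeq\Sigma/K^2$, then the design has a $(t,p\rho/K)$-instrument.
\end{enumerate}
\end{lm}

Part (c) shows that Definition~\ref{def:inst} covers the certifiable designs of earlier work. In (b) and (d), nothing beyond second moments is required of $u'$ or $P_2$.

\subsection{Dealing with General Designs}

Independence and Gaussian components are not essential. It is enough that no marginal concentrates near a point.

\begin{thm}\label{thm:spread}
Let $a>0$ and $0<p\le1$. Suppose that for every $j\le d$, all orthonormal $v_1,\dots,v_j$ and every $c\in\R^j$,
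\begin{equation}\label{eq:spread}
\Pr\Bigl[\sum_{l\le j}|\ip{v_l}u-c_l|\le aj\Bigr]\le(1+p)^{-j}.
\end{equation}
Then the design has a Gaussian instrument of strength $ap^2/3$.
\end{thm}

The idea is to split the distribution at conditional medians, one coordinate after another. This produces independent fair bits. If the first $j$ bits were nearly uncorrelated with their coordinates, then the $j$-dimensional marginal would lie close to a small set of medians, which~\eqref{eq:spread} forbids.

\begin{col}\label{col:dens}
Suppose that, for every $j$, the projection of $u$ onto every $j$-dimensional subspace has a density bounded by $K^j$. Then the design has a Gaussian instrument of strength $1/(33K)$.
\end{col}

\section{Robust Subspace Recovery}\label{sec:sub}

We keep a weight $w_i\in[0,1]$ for each observed row, and write $\Ew[F]=\frac1n\sum_iw_iF_i$. Suppose that the leading principal components have been whitened to vectors $z_i\in\R^r$ with $\Ew[zz^T]=I_r$. We look for vectors $f_i$ that have small $t$-th moments and correlate with the $z_i$ in every direction.

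We set this up as a game. Let $\cA_r$ be the set of positive semidefinite $r\times r$ matrices of trace one. Let $\cT_r$ be the set of symmetric order-$t$ tensors on $\R^r$ which, viewed as $r^{t/2}\times r^{t/2}$ matrices, are positive semidefinite with trace at most one. The opponent tests correlation with $A\in\cA_r$ and moments with $T\in\cT_r$. Define
\[
\phi_T(f)=\ip T{f^{\otimes t}},\qquad
\pen_T(f)=\alpha\Bigl(\frac{\phi_T(f)}{t^{t/2}}+\frac{|f|^2}{R^2}\Bigr),\qquad
f_T(a)=\operatorname*{argmax}_{|f|\le R}\ \ip fa-\pen_T(f).
\]
The maximizer is unique because $\phi_T$ is convex (Lemma~\ref{lm:tensor}). The best response to $(A,T)$ is $f_i=f_T(Az_i)$. With these $f_i$, put
\begin{align*}
D(A,T)&=\Ew\bigl[\ip f{Az}-\pen_T(f)\bigr],\\
\gap(A,T)&=D(A,T)-\min_{A'\in\cA_r,\,T'\in\cT_r}\Ew\bigl[\ip f{A'z}-\pen_{T'}(f)\bigr].
\end{align*}
Section~\ref{sec:alg} shows how to find a pair with small gap.

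\begin{algorithm}[ht]
\caption{Subspace recovery with empirical instruments}\label{alg:sub}
Set all $w_i=1$, and repeat:
\begin{enumerate}[itemsep=0pt]
\item Let $S=\Ew[xx^T]$. Take the $r$ orthonormal eigenvectors of $S$ whose eigenvalues exceed $\lambda^2$, and let $\Pi$ project onto their span. Let the rows of $W\in\R^{r\times m}$ be these eigenvectors, each divided by the square root of its eigenvalue. Put $z_i=Wx_i$. If $r=0$, \textbf{stop}.
\item If $r>3k$, set $A=I_r/r$ and go to step 4.
\item Find $(A,T)$ with $\gap(A,T)\le\alpha$. If $D(A,T)>2\alpha$, put $f_i=f_T(Az_i)$, $M=\Ew[fz^T]$ and $h_i=M^{-1}f_i$, and \textbf{stop}.
\item Put $s_i=z_i^TAz_i$ and update $w_i\leftarrow w_i\bigl(1-s_i/\max_{j:w_j>0}s_j\bigr)$.
\end{enumerate}
\end{algorithm}

Both outcomes of step 3 are useful. A large value of $D$ means that the $f_i$ pass every test. A small value means that even the true instruments fail the test $A$. This can happen only if the clean rows account for little of the variance seen by $A$, so the scores $s_i$ fall mostly on poisoned rows.

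\begin{thm}\label{thm:sub}
On the good event, Algorithm~\ref{alg:sub} stops within $2n$ passes, and the following hold.
\begin{enumerate}[itemsep=0pt,label=\textup{(\alph*)}]
\item $r\le3k$ and $\|(I-\Pi)B\|\le150\nu/\rho^2$.
\item If $r\ge1$, then $\|M^{-1}\|\le1/\alpha$, $\Ew[hz^T]=I_r$, and $\Ew\ip hv^t\le\Lambda^t$ for all unit vectors $v$.
\item If $\nu=0$, then the range of $\Pi$ equals the range of $B$.
\end{enumerate}
\end{thm}

\section{Instrumented Principal Component Regression}\label{sec:reg}

We now regress on the recovered components. Let $b^\star\in\R^r$ be defined by $W^Tb^\star=\Pi\beta^\star$. With no noise and no attack, the identity $\Ew[hz^T]=I$ would give $b^\star=b+\Ew[h(y-\ip zb)]$ for every $b$. Algorithm~\ref{alg:reg} replaces the residual in this formula by a bounded score, and shrinks the scale of the score as the estimate improves.

\begin{algorithm}[ht]
\caption{Instrumented Principal Component Regression}\label{alg:reg}
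\begin{enumerate}[itemsep=0pt]
\item Run Algorithm~\ref{alg:sub}. If $r=0$, \textbf{return} $\hat\beta=0$.
\item Set $b=0$ and $\tau=\|S\|^{1/2}H/\eta$.
\item While $\eta\tau>\rho\zeta/3$: compute
\[
\Psi(b,\tau)=\tau\,\Ew\Bigl[h\,\sin\frac{y-\ip zb}\tau\Bigr],
\]
shorten it to length $2\eta\tau$ if it is longer, add it to $b$, and halve $\tau$.
\item \textbf{return} $\hat\beta=W^Tb$.
\end{enumerate}
\end{algorithm}

\begin{lm}\label{lm:step}
Let $\tau_\star=2\max\{\sigma,\ \lambda|\beta^\star|\gamma^{-(1-1/t)}\}$. On the good event, for every $\tau>0$ with $\tau\ge\tau_\star$ and every $b$ with $|b^\star-b|\le\eta\tau$,
\[
|b^\star-b-\Psi(b,\tau)|\le\eta\tau/2 .
\]
\end{lm}

The delicate point is that the $h_i$ depend on the poisoned rows, and these may depend on the label noise. We deal with this by noting that each $h_i$ is obtained from $x_i$ by one common map, taken from a family whose metric entropy does not depend on $n$ or $m$. Once $\tau$ falls below $\tau_\star$, the cap on the step length limits any further damage. This is why the learner need not know $\sigma$.

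Iterating Lemma~\ref{lm:step} gives our main result.

\begin{thm}[Main theorem]\label{thm:main}
Suppose that the design has a $(t,\rho)$-instrument and that~\eqref{eq:ass} holds. With probability at least $1-\delta$, for every attack, Algorithm~\ref{alg:reg} returns $\hat\beta$ with
\[
\E_{x^\star}\ip{x^\star}{\hat\beta-\beta^\star}^2\ \le\
\frac{Ct}{\rho^4}\Bigl(\sigma^2\gamma^{2-2/t}+\frac{\nu^2|\beta^\star|^2}{\rho^2}\Bigr)+2\zeta^2 .
\]
\end{thm}

For a design with a Gaussian instrument, every even $t\ge4$ is available. The choice $t=2\lceil\log(1/\gamma)\rceil$ makes the first term $O(\rho^{-4}\sigma^2\gamma^2\log(1/\gamma))$, provided that $\gamma\log(1/\gamma)\le\rho^2/C$. By Theorem~\ref{thm:neg}, no learner tolerates $\gamma>\rho^2$. Loss of order $\sigma^2\gamma^2$ is unavoidable even for Gaussian designs~\cite{Gao}.

\medskip\noindent{\bf Remark.}
The introduction of~\cite{BP} states informally a two-point lower bound of order $\sigma^2\gamma^{2-2/q}$ for designs with $q$ bounded moments and independent noise, which may seem to contradict Theorem~\ref{thm:main}. For symmetric independent noise and a fixed ratio of the $L_4$ and $L_2$ norms of linear forms, no such two-point bound is possible. Indeed, consider two models with parameters $\beta$ and $\beta+\Delta$, and let $\clip_K$ denote truncation to $[-K,K]$. The statistic $\sign\ip x\Delta\cdot\clip_1\bigl((y-\ip x\beta)/(4\sigma)\bigr)$ has mean zero in the first model. In the second, by Chebyshev's inequality, its mean is at least $\frac3{16}\E\min\{|\ip x\Delta|/\sigma,1\}$. By the Paley--Zygmund inequality, a small total variation distance $\gamma$ then forces $\E\ip x\Delta^2=O(\sigma^2\gamma^2)$.

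\section{Efficient Implementation}\label{sec:alg}

Only step 3 of Algorithm~\ref{alg:sub} needs explanation. We minimize $D$ by the Frank--Wolfe method~\cite{FW}. We count arithmetic operations and ignore rounding, as is customary. In particular, we treat sines, eigendecompositions and the strongly concave programs that define $f_T$ as exactly computable in polynomial time.

\begin{algorithm}[ht]
\caption{Finding a pair with small gap}\label{alg:fw}
Start from any $(A,T)\in\cA_r\times\cT_r$, put $s=\alpha/(16k^t\Gamma^6)$, and repeat:
\begin{enumerate}[itemsep=0pt]
\item Compute $f_i=f_T(Az_i)$ for all rows.
\item By semidefinite programming, find $(A',T')\in\cA_r\times\cT_r$ that minimizes $\Ew[\ip f{A'z}-\pen_{T'}(f)]$ to within $\alpha/2$.
\item If the value found is at least $D(A,T)-\alpha/2$, \textbf{return} $(A,T)$. Otherwise set $(A,T)\leftarrow(1-s)(A,T)+s(A',T')$.
\end{enumerate}
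\end{algorithm}

\begin{thm}\label{thm:time}
Algorithm~\ref{alg:fw} returns a pair with $\gap(A,T)\le\alpha$ within $k^t\Gamma^{C}$ iterations. Under~\eqref{eq:ass}, Algorithm~\ref{alg:reg} therefore runs in time polynomial in $n$, $m$ and $\log(2+H\max_i|x_i|/\zeta)$.
\end{thm}

\section{Conclusion}

Light-tailed features are not needed for efficient regression with near-optimal resistance to poisoning. It suffices that the features correlate with some light-tailed vector, and anti-concentration of the marginals guarantees this. Three limitations remain. We have not optimized the constants or the powers of $\rho$ in the loss. The sample size grows like $k^{\Theta(t)}$; such growth is known to be necessary for statistical query algorithms in the related problem of sub-Gaussian mean estimation~\cite{DKKPP}. Finally, condition~\eqref{eq:spread} involves marginals of every dimension, and our argument does not work with one-dimensional marginals alone.

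\appendix

\section{Proofs for Section~\ref{sec:inst}}

\subsection{Theorem~\ref{thm:neg}}
\begin{proof}
Let $g$ be standard normal. Independently of $g$, set $x=g/\rho$ with probability $\rho^2$, and $x=0$ otherwise. Then $\E x^2=1$ and $\E gx=\rho$. With probability $1-o(1)$ at most $\gamma n$ rows are nonzero. In that case the attacker adds, for each nonzero $x_i$, the example $(x_i,-x_i\beta^\star+e_i')$ with fresh noise $e_i'$, and shuffles uniformly. On this event the data have the same law for $\beta^\star=H$ and for $\beta^\star=-H$. Every estimate is at distance at least $H$ from one of the two.
\end{proof}

\subsection{Lemma~\ref{lm:ex}}

We use the following device here and in the next proof. Let a random variable $U$ have median $\mu$. Its \emph{median bit} is $b=\sign(U-\mu)$, where ties are broken by an independent coin whose bias makes $b$ uniform on $\{\pm1\}$. Then $\E[bU]=\E|U-\mu|$.

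\begin{proof}
(a) Let $U_l$ be the $l$-th coordinate of $u$, with median $\mu_l$ and median bit $b_l$. Let $g$ have coordinates $b_l|Z_l|$, where the $Z_l$ are fresh standard normals. Then $g$ is standard Gaussian, and $\E gu^T$ is diagonal with entries $\sqrt{2/\pi}\,\E|U_l-\mu_l|$. Since $U_l$ is centered, $|\mu_l|\le\E|U_l-\mu_l|$, and so $\E|U_l-\mu_l|\ge a/2$.

(b) We have $\E gu^T=\rho I$.

(c) Take $g=u/(2K)$.

(d) The matrices $\Sigma$ and $\Sigma_1$ have the same range. On the first component write $x^\star=B_1u'$ with $\E u'u'^T=I_d$. Then $u=Qu'$ for $Q=B^+B_1$, and $QQ^T\succeq I/K^2$. Let $g$ be the instrument of $P_1$ on the first component and $0$ on the second. Then (I1) and (I2) are preserved, and $s_{\min}(\E gu^T)\ge p\rho/K$.
\end{proof}

\subsection{Theorem~\ref{thm:spread}}
\begin{proof}
Let $\mathcal M$ be the set of matrices $\E gu^T$ over all couplings of $u$ with a standard Gaussian $g$. It is convex. It is compact, because the couplings form a weakly compact set on which $|g||u|$ is uniformly integrable. We show that for each $A\in\cA_d$ some coupling has $\E\ip g{Au}\ge ap^2/3$. The minimax theorem then gives one $M\in\mathcal M$ with $v^TMv\ge ap^2/3$ for all unit $v$, which implies (I3).

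Let $A$ have eigenvalues $a_1\ge\dots\ge a_d\ge a_{d+1}:=0$ and orthonormal eigenvectors $v_l$. Put $U_l=\ip{v_l}u$. Independently of $u$, draw a set $J\subseteq[d]$ that contains each index independently with probability $p$. Given $J$, proceed for $l=1,\dots,d$ as follows. Let $\mu_l$ be the least median of $U_l$ conditionally on the bits $(b_i)_{i\in J,\,i<l}$. If $l\in J$, let $b_l$ be the median bit for this conditional law. If $l\notin J$, let $b_l$ be a fresh uniform sign.

Given $J$, the vector $b$ is uniform on $\{\pm1\}^d$. Hence $g=\sum_lb_l|Z_l|v_l$ is standard Gaussian, where the $Z_l$ are fresh standard normals. The pair $(U_l,\mu_l)$ is independent of the event $l\in J$, so
\[
\E[b_lU_l]=p\,\E|U_l-\mu_l| .
\]
Given $J$, the vector $(\mu_1,\dots,\mu_j)$ takes at most $2^{|J\cap[j-1]|}$ values. By~\eqref{eq:spread} and a union bound,
\[
\Pr\Bigl[\sum_{l\le j}|U_l-\mu_l|\le aj\Bigr]\le(1+p)^{-j}\,\E\,2^{|J\cap[j-1]|}=\frac1{1+p}.
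\]
Therefore $\sum_{l\le j}\E[b_lU_l]\ge p\cdot aj\cdot\frac p{1+p}\ge ap^2j/2$ for every $j$. Summation by parts gives
\[
\E\ip g{Au}=\sqrt{\frac2\pi}\sum_j(a_j-a_{j+1})\sum_{l\le j}\E[b_lU_l]
\ge\frac{ap^2}{\sqrt{2\pi}}\sum_jj\,(a_j-a_{j+1})=\frac{ap^2}{\sqrt{2\pi}}\ge\frac{ap^2}3. \qedhere
\]
\end{proof}

\subsection{Corollary~\ref{col:dens}}
\begin{proof}
The $\ell_1$-ball of radius $aj$ in $\R^j$ has volume $(2aj)^j/j!\le(2ea)^j$. So~\eqref{eq:spread} holds with $p=1$ and $a=1/(4eK)$, and $12e<33$.
\end{proof}

\section{The Good Event}\label{app:good}

From now on put $K=\Lambda\gamma^{-1/t}$, so that $\eta=140K\gamma$. The first condition in~\eqref{eq:ass} gives
\begin{equation}\label{eq:sizes}
\Lambda\gamma^{1/2-1/t}\le\tfrac1{200},\quad \eta\le\sqrt\gamma\le10^{-4},\quad t\le1/\gamma,\quad
1\le R\le\sqrt\Gamma,\quad 1\le1/\alpha\le K\le\gamma^{-1/2}.
\end{equation}

\subsection{The penalty}

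\begin{lm}\label{lm:tensor}
Let $T,T'\in\cT_r$.
\begin{enumerate}[itemsep=0pt,label=\textup{(\alph*)}]
\item $\|T\|_F\le1$, and $\phi_T$ is nonnegative and convex. Also $v^{\otimes t}\in\cT_r$ for every unit $v$.
\item If $Q\in\R^{r\times d}$ and $\|Q\|\le1$, then $\phi_T(Q\,\cdot)=\phi_{T''}$ for some $T''\in\cT_d$.
\item If $r=d$ and $g$ satisfies \textup{(I2)}, then $\E\phi_T(g)\le t^{t/2}/2$.
\item $|f_T(a)-f_{T'}(a')|\le\Gamma^3\bigl(|a-a'|+k^{t/2}\|T-T'\|_F\bigr)$.
\end{enumerate}
\end{lm}
\begin{proof}
(a) View $T$ as a positive semidefinite matrix. Its Frobenius norm is at most its trace. The value $\phi_T(f)$ is its quadratic form at $f^{\otimes t/2}$. By symmetry, the second derivative of $\phi_T$ in direction $v$ is $t(t-1)$ times its quadratic form at $f^{\otimes(t/2-1)}\otimes v$. Both are nonnegative. The last claim is immediate.

(b) Take $T''=(Q^T)^{\otimes t}T$. It is symmetric. As a matrix it equals $(Q^{\otimes t/2})^T\,T\,Q^{\otimes t/2}$, which is positive semidefinite with trace at most one.

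(c) Since $T$ is symmetric, $\ip P{v^{\otimes t}}\mapsto\ip PT$ is a well-defined linear functional on forms of degree $t$ in $v$. It is nonnegative on squares of forms of degree $t/2$, and only such squares can occur in (I2). It maps $|v|^t$ to $\tr T\le1$ and $\ip gv^t$ to $\phi_T(g)$.

(d) Both objectives are $(2\alpha/R^2)$-strongly concave. On the ball of radius $R$ their gradients differ by at most $|a-a'|+\alpha t^{1-t/2}R^{t-1}\|T-T'\|_F$. Adding the two first-order optimality conditions shows that the maximizers differ by at most $R^2/(2\alpha)$ times this amount. Now use $t^{-t/2}R^t=k^{t/2}/\gamma$ and~\eqref{eq:sizes}.
\end{proof}

\subsection{The clean rows}

For the analysis only, draw each $g_i$ from the conditional law of $g$ given $u=u_i$, using fresh randomness. The triples $(u_i,g_i,e_i)$, $i\le n$, are then i.i.d. Let
\[
\mathcal I=\{i\le n:|u_i|^2\le\Gamma\},\qquad
G_0=\{i\in\mathcal I:\ |g_i|\le R,\ |e_i|\le\sigma/\sqrt\gamma\}.
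\]

\begin{lm}\label{lm:good}
With probability at least $1-\delta/2$:
\begin{enumerate}[itemsep=0pt,label=\textup{(G\arabic*)}]
\item $|G_0|\ge(1-4\gamma)n$;
\item $\frac1n\sum_{G_0}u_iu_i^T\preceq2I$ and $\frac1n\sum_{G_0}g_ig_i^T\preceq2I$;
\item $\frac1n\sum_{G_0}\phi_T(g_i)\le t^{t/2}$ for all $T\in\cT_d$;
\item $s_{\min}\bigl(\frac1n\sum_{G_0}g_iu_i^T\bigr)\ge3\rho/4$.
\end{enumerate}
\end{lm}
\begin{proof}
By (I2) and the power mean inequality, $\E|g|^t\le(tk)^{t/2}=\gamma R^t$. By Markov's inequality, each of the three conditions that define $G_0$ fails with probability at most $\gamma$. H\"older's inequality then gives
\[
\bigl\|\E[g_iu_i^T\mathbf 1_{i\notin G_0}]\bigr\|\le\sqrt t\,(3\gamma)^{1/2-1/t}\le\rho/8 .
\]
By a variance computation and McDiarmid's inequality, the average of $n$ i.i.d.\ vectors of Euclidean norm at most $b$ is within $b\bigl(1+\sqrt{2\log(10/\delta)}\bigr)/\sqrt n$ of its mean, except with probability $\delta/10$. Apply this to $\mathbf 1_{i\in G_0}$ times each of
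\[
1,\qquad u_iu_i^T,\qquad g_ig_i^T,\qquad g_i^{\otimes t},\qquad g_iu_i^T .
\]
The norms are at most $1$, $\Gamma$, $\Gamma$, $(tk)^{t/2}/\gamma$ and $\Gamma$. By~\eqref{eq:ass}, the deviations are at most $\gamma$, $1$, $1$, $t^{t/2}/2$ and $\rho/8$ respectively. The claims follow from (I1), (I3) and Lemma~\ref{lm:tensor}(a),(c).
\end{proof}

\subsection{The label noise}

Put $\epsilon_i=(e_i/\sigma)\mathbf 1\{|e_i|\le\sigma/\sqrt\gamma\}$, with $\epsilon_i=0$ if $\sigma=0$. These variables are symmetric, bounded by $\gamma^{-1/2}$, and have variance at most one. Let $\kappa(s)=\E\cos(s\epsilon_1)$. Consider all tuples $\omega=(r,W,A,T,p,c,s)$ with $1\le r\le3k$, $W\in\R^{r\times m}$, $A\in\cA_r$, $T\in\cT_r$, $p,c\in\R^r$ and
\[
\|WB\|\le3/\rho,\qquad \nu\|W\|\le\alpha,\qquad |p|\le1/\alpha,\qquad |c|\le1,\qquad 0\le s\le1 .
\]
For $i\in\mathcal I$ define
\[
Y_i(\omega)=\clip_K\bigl(\ip p{f_T(AWx_i)}\bigr)\cdot
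\Bigl(\kappa(s)\sin\ip c{Wx_i}-\sin\bigl(\ip c{Wx_i}+s\epsilon_i\bigr)\Bigr).
\]

\begin{lm}\label{lm:noise}
With probability at least $1-\delta/2$, we have $\bigl|\frac1n\sum_{i\in\mathcal I}Y_i(\omega)\bigr|\le K\gamma$ for all such $\omega$.
\end{lm}
\begin{proof}
Condition on $(X_\star,N)$. For fixed $\omega$ the $Y_i(\omega)$ are independent and bounded by $2K$. They have mean zero because $\epsilon_i$ is symmetric. By Hoeffding's inequality,
\begin{equation}\label{eq:hoef}
\Pr\Bigl[\Bigl|\frac1n\sum_{\mathcal I}Y_i(\omega)\Bigr|>K\gamma/2\Bigr]\le2e^{-n\gamma^2/32}.
\end{equation}
We now build a net whose size does not depend on $m$. Fix $r$ and $\varepsilon\in(0,1)$. Let the columns of $V$ be the right singular vectors of $N$ whose singular values exceed $\varepsilon\nu\sqrt n$. There are at most $k/\varepsilon^2$ of them, by the bound on $\|N\|_F$. Encode $\omega$ by the vector
\[
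\iota(\omega)=(WB,\ \nu WV,\ A,\ k^{t/2}T,\ p,\ c,\ s).
\]
It has at most $(3k)^t+Ck^2/\varepsilon^2$ coordinates, and its norm is at most $k^{t/2}\Gamma$.

Suppose that $|\iota(\omega)-\iota(\omega')|\le\varepsilon$. Splitting $N$ along the span of $V$ and its complement gives
\[
n^{-1/2}\|(W-W')N^T\|_F\le\|\nu(W-W')V\|_F+\varepsilon\nu\|W-W'\|_F\le(1+2\alpha\sqrt r)\,\varepsilon .
\]
Since $|u_i|\le\sqrt\Gamma$ on $\mathcal I$, it follows that $\frac1n\sum_{\mathcal I}|(W-W')x_i|\le\Gamma\varepsilon$. Similarly, $\frac1n\sum_{\mathcal I}|Wx_i|\le3\sqrt\Gamma/\rho+\alpha\sqrt k\le\Gamma$. The functions $\clip_K$, $\sin$ and $\kappa$ are $1$-Lipschitz. Hence Lemma~\ref{lm:tensor}(d) and~\eqref{eq:sizes} give
\[
|Y_i(\omega)-Y_i(\omega')|\le\Gamma^{C}\bigl(|(W-W')x_i|+(1+|Wx_i|)\,\varepsilon\bigr).
\]
So the two averages differ by at most $\Gamma^{C_1}\varepsilon$. Take $\varepsilon=\Gamma^{-C_1-2}$, which makes this at most $K\gamma/2$.

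A maximal $\varepsilon$-separated subset of the image of $\iota$ has at most $\exp\bigl((3k)^t\Gamma^{C_2}\bigr)$ points. Here we used the volume bound and $t\le\Gamma$. A union bound in~\eqref{eq:hoef} over one preimage of each of these points, and over $r$, proves the lemma when $C_0$ is large enough.
\end{proof}

The \emph{good event} is the intersection of the events in Lemmas~\ref{lm:good} and~\ref{lm:noise}. It does not involve the attacker. The remaining arguments are deterministic.

\section{Proof of Theorem~\ref{thm:sub}}

Let $G$ be the set of rows of $G_0$ that were not deleted, and let $\cB$ be the set of all other observed rows. By (G1), $|\cB|\le5\gamma n$. Deleted rows are given weight zero. We write $\EG$ and $\Ew^{\cB}$ for the parts of $\Ew$ that come from $G$ and $\cB$. Call $w$ \emph{admissible} if
\[
\sum_{G}(1-w_i)\le\sum_{\cB}(1-w_i).
\]
Admissible weights satisfy $\sum_{G_0}(1-w_i)\le6\gamma n$.

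In every pass, $\Ew[zz^T]=I_r$ and $\nu\|W\|\le\alpha$. For $i\in G$ we write $z_i=Lu_i+\xi_i$, where $L=WB$ and $\xi_i=WN_i$. The assumptions on $N$ give
\begin{equation}\label{eq:xi}
\EG[\xi\xi^T]\preceq\alpha^2I,\qquad \EG|\xi|^2\le k\alpha^2 .
\end{equation}

\begin{lm}\label{lm:adm}
Let $w$ be admissible, and let $M_\star=\EG[gu^T]$. Then $s_{\min}(M_\star)\ge\rho/2$, $\|L\|\le3/\rho$, and
\begin{equation}\label{eq:lower}
\frac\rho{\sqrt8}\,|B^T\Delta|\le(\Delta^TS\Delta)^{1/2}+\nu|\Delta|\qquad\text{for all }\Delta\in\R^m .
\end{equation}
\end{lm}
\begin{proof}
By (G2), (G3) and H\"older's inequality, the weight missing from $G_0$ changes the matrix in (G4) by at most $\sqrt{2t}\,(6\gamma)^{1/2-1/t}\le\rho/4$ in operator norm. This proves the first claim. By Cauchy--Schwarz and (G2),
\[
\frac\rho2|B^T\Delta|\le|M_\star B^T\Delta|\le\sqrt2\,\bigl(\EG\ip{x^\star}\Delta^2\bigr)^{1/2}.
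\]
Substituting $x_i^\star=x_i-N_i$ gives~\eqref{eq:lower}. Taking $\Delta=W^Tv$ with $|v|=1$ gives $|L^Tv|\le\sqrt8(1+\alpha)/\rho\le3/\rho$.
\end{proof}

\begin{lm}\label{lm:filter}
If step 4 is reached with admissible weights, then the updated weights are admissible.
\end{lm}
\begin{proof}
Row $i$ loses weight in proportion to $w_is_i$, and $\Ew[s]=\tr A=1$. So it suffices to show that $\EG[s]\le1/2$.

Suppose that $r>3k$. Let $\Pi_L$ project onto the range of $L$, which has dimension at most $k$. By~\eqref{eq:xi},
\[
r\,\EG[s]=\EG|z|^2\le\Ew|\Pi_Lz|^2+\EG|\xi|^2\le k+k\alpha^2\le r/2 .
\]

Otherwise $D(A,T)\le2\alpha$. Fix $Q\in\R^{r\times d}$ with $\|Q\|\le1$. Compare the best response with the feasible choice that equals $Qg_i$ on $G$ and $0$ on $\cB$. By (G3) and Lemma~\ref{lm:tensor}(b), this choice has total penalty at most $2\alpha$. Hence $\EG\ip{Qg}{Az}\le4\alpha$. Maximizing over $Q$ gives
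\[
\bigl\|A\,\EG[zg^T]\bigr\|_*\le4\alpha .
\]
Now $\EG[zg^T]=LM_\star^T+\EG[\xi g^T]$, and $\|\EG[\xi g^T]\|\le\sqrt2\,\alpha$. Since $\|A\|_*=1$, Lemma~\ref{lm:adm} yields
\[
\|AL\|_*\le\frac2\rho\,\|ALM_\star^T\|_*\le\frac2\rho(4+\sqrt2)\,\alpha<0.22 .
\]
Finally, $\|\EG[uz^T]\|\le\sqrt2$ and $\|\EG[\xi z^T]\|\le\alpha$ by Cauchy--Schwarz. Therefore
\[
\EG[s]=\tr\bigl(AL\,\EG[uz^T]\bigr)+\tr\bigl(A\,\EG[\xi z^T]\bigr)\le0.22\sqrt2+\alpha<1/2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Each execution of step 4 sets a positive weight to zero, so there are at most $2n$ passes. The initial weights are admissible, and by Lemma~\ref{lm:filter} so are the final ones.

(a) The algorithm stops only when $r\le3k$. Apply~\eqref{eq:lower} to a unit vector $\Delta$ in the kernel of $\Pi$. This gives $|B^T\Delta|\le\sqrt8(\lambda+\nu)/\rho\le3\lambda/\rho=150\nu/\rho^2$.

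(b) Since $D(A,T)>2\alpha$ and $\gap(A,T)\le\alpha$, the minimum in the definition of the gap is at least $\alpha$. Take $A'=vv^T$ and $T'=(v')^{\otimes t}$ for unit vectors $v,v'$. Then
\[
v^TMv\ge\alpha+\alpha\,t^{-t/2}\,\Ew\ip f{v'}^t .
\]
Let $\theta=\max_{|v'|=1}(\Ew\ip f{v'}^t)^{1/t}/\sqrt t$. It follows that $s_{\min}(M)\ge\alpha(1+\theta^t)\ge\alpha\max\{1,\theta\}$. Thus $M$ is invertible, $\|M^{-1}\|\le1/\alpha$ and $\Ew[hz^T]=I$. Moreover, for unit $v$,
\[
(\Ew\ip hv^t)^{1/t}\le\sqrt t\,\theta\,\|M^{-1}\|\le\sqrt t/\alpha=\Lambda .
\]

(c) Let $\nu=0$. By (a), the range of $\Pi$ contains that of $B$. If it were strictly larger, then $r>d$, and some unit $v$ would satisfy $L^Tv=0$. Then $\ip{z_i}v=0$ on $G$. By (b), H\"older's inequality and~\eqref{eq:sizes},
\[
1=\Ew\bigl[\ip hv\ip zv\bigr]=\Ew^{\cB}\bigl[\ip hv\ip zv\bigr]\le\Lambda(5\gamma)^{1/2-1/t}<1,
\]
which is a contradiction.
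\end{proof}

\section{Proofs for Section~\ref{sec:reg}}

\subsection{Lemma~\ref{lm:step}}
\begin{proof}
Put $c=(b^\star-b)/\tau$, $s=\sigma/\tau$ and $\kappa=\kappa(s)$. Then $|c|\le\eta\le\sqrt\gamma$ and $s\le1/2$, so $0\le1-\kappa\le s^2/2\le1/8$. Fix a unit vector $v$, and write
\[
\chi_i=\ip{h_i}v,\qquad q_i=\ip c{z_i},\qquad \psi_i=\sin\frac{y_i-\ip{z_i}b}\tau .
\]
By Theorem~\ref{thm:sub}(b), $\Ew\chi^t\le\Lambda^t=K^t\gamma$ and $\Ew[\chi q]=\ip cv$. Hence
\begin{equation}\label{eq:three}
\frac{\ip{b^\star-b-\Psi(b,\tau)}v}\tau
=(1-\kappa)\ip cv+\kappa\,\Ew[\chi(q-\sin q)]+\Ew[\chi(\kappa\sin q-\psi)] .
\end{equation}

The first term is at most $\eta/8$.

For the second term we use $|q-\sin q|\le|q|^{2-2/t}$. This follows from the bounds $|q|^3/6$, $|q|$ and $|q|+1\le|q|^{3/2}$, on the ranges $|q|\le1$, $1\le|q|\le\pi$ and $|q|\ge\pi$ respectively. Since $\Ew q^2=|c|^2$, H\"older's inequality bounds the second term by
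\[
\Lambda|c|^{2-2/t}\le\Lambda\gamma^{1/2-1/t}\,\eta\le\eta/200 .
\]

For the third term, note that for $i\in G$,
\[
\psi_i=\sin(q_i+s\epsilon_i+a_i/\tau),\qquad a_i=\ip{x_i}{(I-\Pi)\beta^\star}-\ip{N_i}{\beta^\star}.
\]
Here $(\EG a^2)^{1/2}\le(\lambda+\nu)|\beta^\star|\le2\lambda|\beta^\star|\le\tau\gamma^{1-1/t}$. We modify the third term in four steps.
\begin{enumerate}[itemsep=0pt]
\item Drop the rows of $\cB$. By H\"older's inequality, this costs at most $2\Lambda(5\gamma)^{1-1/t}\le10K\gamma$.
\item Drop $a_i/\tau$ inside the sine. This costs at most $\EG|\chi a|/\tau\le\Lambda\gamma^{1-1/t}=K\gamma$.
\item Replace $\chi_i$ by $\clip_K(\chi_i)$. This costs at most $2\,\Ew\chi^t/K^{t-1}\le2K\gamma$. The term is now $\EG[Y(\omega)]$, where $\omega=(r,W,A,T,M^{-T}v,c,s)$. By Lemma~\ref{lm:adm} and Theorem~\ref{thm:sub}, this tuple is covered by Lemma~\ref{lm:noise}.
\item Give every row of $\mathcal I$ weight one. The added weight is at most $4\gamma n+6\gamma n$, and $|Y_i|\le2K$. So this costs at most $20K\gamma$.
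\end{enumerate}
What remains is $\frac1n\sum_{\mathcal I}Y_i(\omega)$, which is at most $K\gamma$ by Lemma~\ref{lm:noise}. So the third term is at most $34K\gamma\le\eta/4$. Altogether, \eqref{eq:three} is at most $\eta/2$ for every unit $v$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}
\begin{proof}
Suppose first that $r\ge1$. Initially $|b^\star|=(\Ew\ip x{\Pi\beta^\star}^2)^{1/2}\le\|S\|^{1/2}H$, so the invariant $|b^\star-b|\le\eta\tau$ holds. As long as $\tau\ge\tau_\star$, Lemma~\ref{lm:step} shows that $|\Psi(b,\tau)|\le3\eta\tau/2$. The step is therefore not shortened, and the invariant is preserved when $\tau$ is halved.

If the loop ends during this phase, then $|b^\star-b|\le\rho\zeta/3$. Otherwise, consider the first iteration with $\tau<\tau_\star$. At its start the error is at most $\eta\tau_\star$, and the steps from then on have total length at most $4\eta\tau_\star$. In both cases the final $b$ satisfies
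\[
|b^\star-b|\le5\eta\tau_\star+\frac{\rho\zeta}3
\le1400\Lambda\bigl(\sigma\gamma^{1-1/t}+\lambda|\beta^\star|\bigr)+\frac{\rho\zeta}3 .
\]

Now let $\Delta=\beta^\star-\hat\beta=W^T(b^\star-b)+(I-\Pi)\beta^\star$, where the first summand is absent if $r=0$. Put $E=|b^\star-b|+\lambda|\beta^\star|$. Then $(\Delta^TS\Delta)^{1/2}\le E$ and $\nu|\Delta|\le\alpha E$. By~\eqref{eq:lower},
\[
\sqrt{\ell(\hat\beta)}=|B^T\Delta|\le\frac{3E}\rho
\le\frac{C\sqrt t}{\rho^2}\Bigl(\sigma\gamma^{1-1/t}+\frac{\nu|\beta^\star|}\rho\Bigr)+\zeta .
\]
Squaring proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}
\begin{proof}
The stopping rule ensures that $\gap(A,T)\le\alpha$. The function $D$ is a maximum of affine functions of $\vartheta=(A,T)$. The affine function that is active at $\vartheta$ has slope
\[
\nabla(\vartheta)=\bigl(\Ew[fz^T],\ -\alpha t^{-t/2}\,\Ew[f^{\otimes t}]\bigr),
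\]
where $f$ is the best response to $\vartheta$. Let $f'$ be the best response to $\vartheta'$. By Lemma~\ref{lm:tensor}(d) and $\Ew[zz^T]=I$, we have $(\Ew|f-f'|^2)^{1/2}\le2\Gamma^3k^{t/2}|\vartheta-\vartheta'|$. We also have
\[
\|\Ew[(f-f')z^T]\|_F\le(\Ew|f-f'|^2)^{1/2},\qquad
\|f^{\otimes t}-f'^{\otimes t}\|_F\le tR^{t-1}|f-f'| .
\]
Together with~\eqref{eq:sizes}, these show that $\nabla$ is Lipschitz with constant $L_0=k^t\Gamma^6$. Therefore
\[
D(\vartheta')\le D(\vartheta)+\ip{\nabla(\vartheta')}{\vartheta'-\vartheta}
\le D(\vartheta)+\ip{\nabla(\vartheta)}{\vartheta'-\vartheta}+L_0|\vartheta'-\vartheta|^2 .
\]
The set $\cA_r\times\cT_r$ has diameter at most $2$. Each iteration that does not stop thus lowers $D$ by at least $s\alpha/2-4L_0s^2=\alpha^2/(64L_0)$. Since $0\le D\le R\,\Ew|Az|\le2R$, there are at most $k^t\Gamma^C$ iterations.

By~\eqref{eq:ass}, this count and the tensor size $(3k)^t$ are polynomial in $n$. Algorithm~\ref{alg:sub} makes at most $2n$ passes. The loop of Algorithm~\ref{alg:reg} runs $O\bigl(\log(2+\|S\|^{1/2}H/(\rho\zeta))\bigr)$ times, and $\|S\|\le2\max_i|x_i|^2$.
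\end{proof}

\end{document}
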